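# Sharp Limits on What Additive Residuals Preserve in Bayesian ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU-GP residual (RGPR) of Kristiadi, Hein and Hennig adds an independent Gaussian process to the logits of a Bayesian ReLU network. Predictions become uniform far from the data, while the mean logits stay fixed. We ask how much of the network's *prediction* such an extension can preserve in the worst case, for Gaussian logits, $C\ge3$ classes and the exact softmax integral. Every independent additive residual that gives uniform asymptotic confidence reverses predictions of confidence arbitrarily close to $C/(C+2)$. For RGPR the exact threshold is $1-1/C$. A one-hot residual built from the same process attains $C/(C+2)$ for $C\ge9$ and approaches it for all $C\ge3$. RGPR can also create confidence: it can turn an exactly uniform prediction into one of confidence $\Omega(1/(\log C\sqrt{\log\log C}))$. Over all exchangeable residuals, the worst case is $\Theta(1/\log C)$.

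## 1 Introduction

ReLU classifiers become arbitrarily confident far from their training data [2], and a Gaussian posterior over the weights removes only part of this overconfidence [3]. Kristiadi et al. [1] remove the rest by adding to each logit of a Bayesian neural network (BNN) an independent Gaussian process (GP) with cubic variance growth. Their method, RGPR, reaches confidence $1/C$ along every ray. Because the GP has mean zero, they argue that it adds uncertainty while preserving accuracy.

One would like to strengthen this to two guarantees: the extension never changes the predicted class, and it never raises the confidence. Neither follows from preserving the mean, because a BNN predicts by averaging the softmax. We show that both fail and determine what can be guaranteed instead.

Our results are worst-case statements for Gaussian logits with arbitrary covariance, $C\ge3$, and the exact predictive integral.

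1. No independent additive residual with uniform asymptotic confidence, Gaussian or not, preserves all predictions above a confidence threshold lower than $C/(C+2)$ (Theorem 1).
2. RGPR preserves every prediction of confidence at least $1-1/C$, and this threshold is exact (Theorem 2). With 1000 classes it can reverse a prediction made with 99.8% confidence.
3. Adding the noise to a single random class matches the lower bound, exactly for $C\ge9$ and to any precision for smaller $C$. This residual raises no class probability by more than $1/C$ (Theorem 3).
4. RGPR can multiply the confidence by a factor nearly linear in $C$ (Theorem 4). However, no exchangeable residual can raise confidence $p$ above $O(1/\log(1/p))$ (Theorem 5). At $p=1/C$ this order is attained by an i.i.d. residual, and by RGPR up to a factor $\sqrt{\log\log C}$.

## 2 Background

**Notation.** We write $\varphi,\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\gamma$ for the standard Gaussian measure in any dimension. The $c$-th unit vector is $e_c$, and $u^\pm=\max(\pm u,0)$.

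### 2.1 Bayesian Neural Networks

A ***BNN*** here is a random function $f$ with Gaussian values $f(x)\in\mathbb R^C$, possibly with singular covariance, such that $\mathbb E\|f(\alpha x)\|=O(\alpha)$ as $\alpha\to\infty$. This covers last-layer and linearized ReLU networks with Gaussian posteriors. Its predictive distribution is
$$p_c(x)=\mathbb E\,\mathrm{softmax}(f(x))_c,$$
and its ***confidence*** is $\max_cp_c(x)$. This integral is what Monte Carlo prediction estimates. We do not use the probit approximation.

Our examples are realized by the following ***test networks***. Let $R$ exceed the $\ell_1$-norm of every input used for training or tuning. Fix a last-layer BNN $f_0$ whose features vanish for $\|x\|_1\ge R+1$, and put
$$f(x)=f_0(x)+w\,\big[\mathrm{ReLU}(\|x\|_1-R)-\mathrm{ReLU}(\|x\|_1-R-1)\big],\tag{1}$$
where $w\in\mathbb R^C$ has an arbitrary independent Gaussian prior. The data never activate the new feature, so the posterior of $w$ equals its prior. All test networks share their hidden layers and agree on the data, and $f(x)=w$ whenever $\|x\|_1\ge R+1$.

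### 2.2 Additive Residuals

A ***residual*** is a random $\mathbb R^C$-valued function $\hat f$ independent of $f$. Its law may depend on the data, on the hidden representations of the mean network, and on the law of the logits at the training and tuning inputs. In particular, all test networks receive the same residual. The extended model predicts
$$\tilde p_c(x)=\mathbb E\,\mathrm{softmax}(f(x)+\hat f(x))_c .$$
The residual is ***asymptotically uniform*** if $\tilde p_c(\alpha x)\to1/C$ for every BNN, every $x\ne0$ and every $c$.

In RGPR, the coordinates of $\hat f$ are i.i.d. copies of a centered scalar GP $g$. Write $t(x)^2=\operatorname{Var}g(x)$. For the double-sided cubic spline kernel of [1], with or without its hidden-layer terms, $t(\alpha x)=\Omega(\alpha^{3/2})$. Hence $(f+\hat f)/t$ converges in law to $\mathcal N(0,I)$ along rays, and RGPR is asymptotically uniform.

## 3 What a Residual Can Preserve

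Define the ***reversal level*** of a residual by
$$\operatorname{rev}(\hat f)=\sup\{p_c(x):\ \tilde p_j(x)>\tilde p_c(x)\text{ for some }j\},$$
with the supremum over BNNs, inputs and classes. Predictions of higher confidence are never reversed, so a smaller level is better. Proofs are in Appendix B.

### 3.1 A Lower Bound for All Residuals

**Theorem 1 (Unavoidable Reversals).** *For $C\ge3$, every asymptotically uniform residual has $\operatorname{rev}(\hat f)\ge C/(C+2)$.*

In the example, one unlikely class has a logit variance far larger than the scale of the residual. That class keeps its probability, while the residual spreads the probability of the predicted class over the others.

### 3.2 The Reversal Level of RGPR

**Theorem 2 (Exact Threshold for RGPR).** *Let $C\ge3$ and let $\hat f$ be RGPR.*

*(a) At any input, $p_1\ge1-1/C$ implies $\tilde p_1>\tilde p_j$ for all $j\neq1$.*

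*(b) For every integer $1\le k<C/2$ and every $\delta>0$, there are a BNN and an input where $p_1>1-k/C-\delta$, yet $k$ classes have $\tilde p_j>\tilde p_1$.*

*In particular, $\operatorname{rev}(\hat f)=1-1/C$.*

Part (a) holds for every value of $t$, and part (b) only needs $t\to\infty$ along a ray. So no other kernel with diverging variance changes the threshold.

### 3.3 An Optimal Residual

The lower bound can be matched if the noise is not independent across classes. Let $J$ be a uniformly random class, independent of $f$ and $g$. For $q\ge1$, define the ***one-hot residual***
$$\hat f_q(x)=|g(x)|^q\,e_J .$$
For $q=1$ this is the infinite-feature GP of [1] followed by the absolute value, which takes two more ReLUs. It can be applied post hoc, and it vanishes where the kernel does. Its mean is a multiple of the all-ones vector, which the softmax ignores.

**Theorem 3 (Optimality of the One-Hot Residual).** *Let $C\ge3$.*

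*(a) For every $q\ge1$ and $x\ne0$, $|\tilde p_c(\alpha x)-1/C|=O(\alpha^{1/q-3/2})$. At every input, $\tilde p_c\le p_c+1/C$.*

*(b) If $C\ge9$, then $\operatorname{rev}(\hat f_1)=C/(C+2)$.*

*(c) For every $C\ge 3$, $\operatorname{rev}(\hat f_q)\to C/(C+2)$ as $q\to\infty$.*

Thus $C/(C+2)$ is the infimum of the reversal level over all asymptotically uniform residuals.

### 3.4 Residuals Can Create Confidence

The one-hot residual at most doubles the confidence. RGPR can raise it much more, even where the BNN is already maximally uncertain.

**Theorem 4 (Confidence from Noise).** *Let $C\ge3$ and $y=\sqrt{2\log(2\log C)}$. For every sufficiently large $t$, there are independent Gaussian logits with $p_1=\dots=p_C=1/C$ for which adding $\mathcal N(0,t^2I)$ gives*
$$\tilde p_1\ge\frac1{21\,y\log C}.$$
*With suitable i.i.d. two-point noise in place of Gaussian noise, one can have $\tilde p_1\ge1/(5\log C)$.*

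By (1), these logits occur in a BNN. The next theorem shows that correlations between logits cannot make the effect much larger.

**Theorem 5 (Limit on Amplification).** *There is an absolute constant $K$ such that, for all Gaussian logits and all independent noise with exchangeable coordinates,*
$$\max_c\tilde p_c\le\frac{K}{\log(1/\max_cp_c)}.$$

Exchangeable noise makes a class of rank $n$ the winner with probability at most $1/n$. It therefore suffices to show that, when no class is likely to come first, no class is likely to come near the top. This is false for general random vectors, in which one class can always be second. For Gaussians it follows from a dimension-free statement about convex sets.

**Lemma 6 (From Few Violations to None).** *Let $K_1,\dots,K_M\subset\mathbb R^d$ be closed and convex, and let $\nu(z)=\#\{j:z\notin K_j\}$. Suppose $\gamma(\nu\le n)\ge e^{-\ell}$, with $n\ge1$ and $\ell\ge2$. Then there is a set $I$ of at most $192n\ell$ indices such that*
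$$\gamma\Big(\bigcap_{j\notin I}K_j\Big)\ge\exp(-2002\,n\ell^2).$$

## 4 Related Work

Other provable remedies for asymptotic overconfidence use a density model [4], a certified discriminator [5], or an extra class [6]. The method of [4] mixes the predictive distribution with the uniform one, which keeps the order of the classes. Theorem 1 shows that no independent residual in logit space can do the same. Work on the Gaussian softmax integral, such as [7], studies how to approximate it. We are not aware of earlier reversal thresholds or amplification bounds for additive residuals.

In choice theory, Evans, Rivest and Stark [8] show that more variable alternatives win more often. A related effect of unequal variances drives our examples. Horan, Manzini and Mariotti [9] study when greater precision harms choice. Near-maximal coordinates of Gaussian vectors are studied in [10, 11] under assumptions on variances or correlations. Our rank bound assumes only that all winning probabilities are small.

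Lemma 6 relies on Royen's correlation inequality [12] and on a special case of its extension by Nakamura and Tsuji [13]. We reproduce that case as Lemma 9, using the self-convolution argument that also appears in [14].

## 5 Numerical Illustration

Take $C=10$ in the construction of Theorem 1, and let the high-variance class win with probability $0.12$. The table gives the predictive distributions in the limit used in that proof. These are computed limits; we ran no experiments.

| Model | Class 1 | Class 2 | Each other class |
|---|---|---|---|
| BNN | **0.880** | 0.120 | 0 |
| With RGPR | 0.098 | **0.120** | 0.098 |
| With the one-hot residual | **0.176** | 0.120 | 0.088 |

The confidence $0.88$ lies between the optimal level $5/6$ and RGPR's level $0.9$.

## 6 Conclusion

For Gaussian logits, an additive residual cannot give uniform asymptotic confidence and keep every prediction. The best possible reversal level is $C/(C+2)$, and RGPR's is $1-1/C$. Our examples use inputs where the residual is large, so they are consistent with the accuracy that [1] reports near the data. For amplification of a uniform prediction, the order $1/\log C$ is exact over exchangeable residuals. For RGPR itself, a factor $\sqrt{\log\log C}$ between our bounds remains open.

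## Appendix A: Auxiliary Results

We use five standard facts.

- **Gumbel-max identity.** If $G$ has i.i.d. standard Gumbel coordinates, then $\mathrm{softmax}(u)_c=\mathbb P(c=\arg\max(u+G))$.
- **Log-concavity [15].** Marginals and convolutions of log-concave functions are log-concave. So are their left and right tail integrals on $\mathbb R$.
- **Ehrhard's inequality [16].** For convex $A,B$ and $\lambda\in(0,1)$, $\Phi^{-1}\gamma(\lambda A+(1-\lambda)B)\ge\lambda\Phi^{-1}\gamma(A)+(1-\lambda)\Phi^{-1}\gamma(B)$.
- **Royen's inequality [12].** For origin-symmetric convex $A,B$, $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$. By integrating over level sets, even log-concave functions are nonnegatively correlated under $\gamma$.
- **Prokhorov's limit theorem (see [17]).** Normalized sums of i.i.d. centered random vectors with a density and finite covariance converge in total variation to a centered Gaussian.

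The first lemma is the classical cut criterion [18].

**Lemma 7.** *Let $A,B\ge0$ have finite means with $\mathbb EA>\mathbb EB$. Suppose $\mathbb P(A>u)-\mathbb P(B>u)$ is nonnegative for $u<u_*$ and nonpositive for $u>u_*$, for some $u_*\in(0,\infty)$. Then $\mathbb Eb(A)>\mathbb Eb(B)$ for every continuous, concave, strictly increasing $b$ on $[0,\infty)$.*

*Proof.* Since $b'$ is nonincreasing, the difference is $\int_0^\infty b'(u)[\mathbb P(A>u)-\mathbb P(B>u)]\,du\ge b'(u_*+)(\mathbb EA-\mathbb EB)>0$. ∎

**Lemma 8.** *Let $f$ be Gaussian with $p_1>1/2$, and put $D_j=f_1-f_j$. Then $\mathbb ED_j>0$ for all $j\ne1$, and $\mathbb P(D_j>0\text{ for all }j\ne1)\ge p_1$.*

*Proof.* Let $\sigma$ be the logistic function. We have $\mathbb E\sigma(D_j)\ge p_1>1/2$, and $D_j$ is symmetric about its mean, so $\mathbb ED_j>0$. If all $D_j$ are deterministic, we are done.

Otherwise let $M=\min_{j\ne1}D_j$ and $H(u)=\mathbb P(M>-u)$. Then $H<1$ everywhere and $H>0$ near $0$. Since $M$ is a concave function of a standard Gaussian vector, Ehrhard's inequality makes $\Phi^{-1}\circ H$ concave. A supporting line at $0$ gives $H(u)\le\Phi(z+au)$, where $\Phi(z)=H(0)$. With $\Lambda$ an independent standard logistic variable,
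$$p_1\le\mathbb E\sigma(M)=\mathbb EH(\Lambda)\le\mathbb E\Phi(z+a\Lambda)\le\max\{1/2,\Phi(z)\}.$$
The last step uses the symmetry of $\Lambda$ and
$$\Phi(z+u)+\Phi(z-u)=1+\Phi(u+z)-\Phi(u-z)\le\max\{1,2\Phi(z)\}.$$
As $p_1>1/2$, we get $H(0)\ge p_1$. ∎

**Lemma 9 (after Nakamura and Tsuji [13]).** *Let $K$ be closed and convex with $\gamma(K)>0$, and let $b$ be the mean of $\gamma$ conditioned on $K$. Then*
$$\gamma\{z:b+z\in K,\ b-z\in K\}\ge e^{|b|^2}\gamma(K)^2.$$

*Proof.* The function $h(z)=\mathbf 1_K(b+z)e^{-b\cdot z-|b|^2/2}/\gamma(K)$ is log-concave. It is the $\gamma$-density of a centered random vector $X$. The claim is equivalent to $\mathcal I(h)\ge1$, where $\mathcal I(h)=\int h(z)h(-z)\,d\gamma$.

Put $H_x(y)=h(\frac{x+y}{\sqrt2})h(\frac{x-y}{\sqrt2})$, which is even and log-concave in $y$. Then $h_1(x)=\int H_x\,d\gamma$ is log-concave, and it is the $\gamma$-density of $(X+X')/\sqrt2$ for an independent copy $X'$. By rotation invariance and Royen's inequality,
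$$\mathcal I(h)^2=\iint H_x(y)H_{-x}(y)\,d\gamma(y)\,d\gamma(x)\ge\mathcal I(h_1).$$
Iterating gives $\mathcal I(h)^{2^m}\ge\mathcal I(h_m)$. By Prokhorov's theorem, a subsequence of $h_m$ converges almost everywhere to an even $\gamma$-density $h_\infty$. Along it, Fatou's lemma gives $\liminf\mathcal I(h_m)\ge\int h_\infty^2\,d\gamma\ge1$. Hence $\mathcal I(h)\ge1$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Fix $\varepsilon\in(\frac2{C+2},\frac12)$, so that $2/C<\varepsilon/(1-\varepsilon)$, and fix $a>0$. Apply asymptotic uniformity to the test network with $w=ae_1$. It gives an $x$ with $\|x\|_1\ge R+1$ at which $\pi=\mathrm{softmax}(ae_1+\hat f(x))$ satisfies
$$\mathbb E\frac{\pi_1}{1-\pi_2}\le\mathbb E(\pi_1+\pi_2)<\frac\varepsilon{1-\varepsilon}.$$
The first inequality holds because $(\pi_1+\pi_2)(1-\pi_2)-\pi_1=\pi_2(1-\pi_1-\pi_2)\ge0$.

Now take the test network with $w=ae_1+s(Z-z)e_2$, where $Z$ is standard normal and $\bar\Phi(z)=\varepsilon$. It receives the same residual. As $s\to\infty$, dominated convergence gives
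$$p_1(x)\to\frac{(1-\varepsilon)e^a}{e^a+C-2},\qquad\tilde p_2(x)\to\varepsilon,\qquad\tilde p_1(x)\to(1-\varepsilon)\,\mathbb E\frac{\pi_1}{1-\pi_2}<\varepsilon .$$
So $\operatorname{rev}(\hat f)$ is at least the first limit. Let $a\to\infty$ and $\varepsilon\downarrow2/(C+2)$. ∎

### Proof of Theorem 2

**(a)** It suffices to treat $j=2$. Let $\eta=\hat f(x)+G$. Its coordinates are i.i.d. with a positive log-concave density $\psi$ and distribution function $\Psi$. Put $D=f_1-f_2$ and $W=\{f_1>f_j\text{ for all }j\ne1\}$. By Lemma 8,
$$\mathbb ED>0,\qquad\mathbb P(W)\ge1-1/C\ge2/3,\qquad\mathbb P(D<0)\le1/C.\tag{2}$$

*Step 1: conditioning on the logits.* We have $\tilde p_1-\tilde p_2=\mathbb E\Delta(f)$, where
$$\Delta(f)=\int\big[\psi(u-f_1)\Psi(u-f_2)-\psi(u-f_2)\Psi(u-f_1)\big]\prod_{j\ge3}\Psi(u-f_j)\,du .$$
Since $\psi/\Psi$ is nonincreasing, the bracket is nonnegative if $D\ge0$ and nonpositive if $D\le0$. So $\Delta\ge0$ when $D\ge0$, and $|\Delta|$ is nonincreasing in each $f_j$ with $j\ge3$.

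Let $b_n(u)$ be the probability that the two largest of $n$ i.i.d. draws from $\psi$ differ by at most $u$. Sending $f_3,\dots,f_C$ to $-\infty$ shows that $|\Delta|\le b_2(|D|)$.

On $W$, raise $f_3,\dots,f_C$ to $f_1$. Class 2 then wins with probability $(1-b_C(D))/C$, and the other classes share the rest equally. Hence $\Delta\ge b_C(D)/(C-1)$ on $W$.

Given that the second largest draw equals $v$, the gap exceeds $u$ with probability $(1-\Psi(v+u))/(1-\Psi(v))$. This is nonincreasing in $v$ by log-concavity. The second largest draw increases stochastically with $n$, so $b_C\ge b_2$. Writing $b=b_2$, we obtain
$$\tilde p_1-\tilde p_2\ge\frac{\mathbb E[b(D);W]}{C-1}-\mathbb E[b(-D);D<0].\tag{3}$$
The function $b$ is concave and strictly increasing, because $\eta_1-\eta_2$ has a positive, even, log-concave density.

*Step 2: comparing the two terms.* If $D$ is deterministic, the right side of (3) is positive. Otherwise let $s$ be the standard deviation of $D$. Let $A$ be uniform on $[0,a_0]$ with $a_0=\frac23\sqrt{2\pi}$, and let $B=|Z|$ with $Z$ standard normal.

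The density of $D/s$ is at most $1/\sqrt{2\pi}$, so $\mathbb P(D\le su\mid W)\le u/a_0$. Since $\mathbb ED>0$ and $\bar\Phi$ is log-concave, $\mathbb P(-D>su\mid D<0)\le2\bar\Phi(u)$. With (2) and (3), these stochastic comparisons give
$$\tilde p_1-\tilde p_2\ge\tfrac1C\big[\mathbb Eb(sA)-\mathbb Eb(sB)\big].$$
The function $(1-u/a_0)^+-2\bar\Phi(u)$ vanishes at $0$, is concave on $[0,a_0]$, and is negative from $a_0$ on. Also $\mathbb EA=\sqrt{2\pi}/3>\sqrt{2/\pi}=\mathbb EB$, because $\pi>3$. Lemma 7 now gives $\tilde p_1>\tilde p_2$.

**(b)** Fix $\varepsilon\in(k/C,1/2)$ and $a>0$. Use the test network with $w=ae_1+s(Z-z)(e_2+\dots+e_{k+1})$, where $\bar\Phi(z)=\varepsilon$. Fix an input with $\|x\|_1\ge R+1$ and let $s\to\infty$. Then
$$p_1\to\frac{(1-\varepsilon)e^a}{e^a+C-k-1},\qquad\tilde p_j\to\frac\varepsilon k\quad(2\le j\le k+1),\qquad\tilde p_1\to(1-\varepsilon)\beta_t .$$
Here $\beta_t$ is the expected first softmax coordinate of $\mathcal N(ae_1,t^2I_{C-k})$, which tends to $1/(C-k)$ as $t\to\infty$. Since $(1-\varepsilon)/(C-k)<\varepsilon/k$, all $k$ classes overtake class 1 if we choose first $t(x)$ and then $s$ large. Finally take $a$ large and $\varepsilon$ close to $k/C$. ∎

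### Proof of Theorem 3

Fix an input with $t>0$; if $t=0$, then $\tilde p=p$. Let $v=f+G$, $T=|g|^q$ and
$$F(u)=\mathbb P(T\le u)=2\Phi(u^{1/q}/t)-1\qquad(u\ge0).$$
Then $F(0)=0$, and $F$ is strictly increasing, concave and hence subadditive. Moreover, $F(u)/u^{1/q}$ is nonincreasing and at most $1/t$.

**(a)** The largest coordinate of $v+Te_J$ is either $J$ or the largest coordinate of $v$. So $\tilde p_c\le1/C+p_c$. It is $J$ whenever $T>\max v-\min v$. By Jensen's inequality,
$$|\tilde p_c-1/C|\le\big(\mathbb E[\max v-\min v]\big)^{1/q}/t,$$
which is $O(\alpha^{1/q-3/2})$ along a ray.

**(b), (c)** By (a) and Theorem 1, only the upper bounds remain. Assume $p_1\ge C/(C+2)$. We compare class 1 with class 2.

*Step 1: reduction to one-dimensional laws.* Put $Y_j=\max v-v_j$ and $D_j=v_1-v_j$. Each $D_j$ with $j\neq1$ has a positive log-concave density. Let $W_c$ be the event that $v_c$ is largest, so that $\mathbb P(W_1)=p_1$. Given $v$, class $c$ wins after the residual is added with probability
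$$P_c=\frac1C\Big[1-F(Y_c)+\mathbf 1_{W_c}\sum_jF(Y_j)\Big].$$
There are three cases.

- On $W_1$, $C(P_1-P_2)=2F(D_2)+\sum_{j\ge3}F(D_j)$.
- On $W_2$, $Y_1=D_2^-$ and $Y_j\le D_2^-+D_j^+$. Subadditivity gives $C(P_1-P_2)\ge-CF(D_2^-)-\sum_{j\ge3}F(D_j^+)$.
- Elsewhere, $Y_1\le Y_2+D_2^-$, so $C(P_1-P_2)\ge-F(D_2^-)$.

Hence $C(\tilde p_1-\tilde p_2)\ge S_2+\sum_{j\ge3}S_j$, where
$$S_2=2\,\mathbb E[F(D_2);W_1]-C\,\mathbb EF(D_2^-),\qquad S_j=\mathbb E[F(D_j);W_1]-\mathbb E[F(D_j^+);W_1^c].$$
Below, $X$ is standard exponential and $U$ is uniform on $[0,1]$.

*Step 2: the terms with $j\ge3$.* Condition on $D_j>0$, an event that contains $W_1$. The conditional cumulative hazard of $D_j$ is convex. So $D_j=\chi(X)$ with $\chi$ concave, increasing and $\chi(0)=0$. It follows that $F(\chi(u))/u^{1/q}$ is nonincreasing.

The conditional probability of $W_1$ is at least $1-e^{-\lambda}$, where $\lambda=\log\frac{C+2}2$. Since $F\circ\chi$ is nonnegative and increasing, $S_j$ is smallest when $W_1=\{X\le\lambda\}$. Comparing $F(\chi(u))$ with $F(\chi(\lambda))(u/\lambda)^{1/q}$ on each side of $\lambda$ shows that $S_j$ is at least a positive multiple of
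$$\mathbb E[X^{1/q};X\le\lambda]-\mathbb E[X^{1/q};X>\lambda].$$
For $q=1$ this equals $1-2(1+\lambda)e^{-\lambda}$. That expression increases in $\lambda$ and exceeds $0.016$ at $C=9$. As $q\to\infty$, the display tends to $1-2e^{-\lambda}\ge1/5$ for every $C\ge3$. So $S_j>0$ in case (b), and also in case (c) once $q$ is large.

*Step 3: the term $S_2$.* Let $\Psi$ be the distribution function of $D_2$. Put $\beta=\Psi(0)\le1-p_1$ and $a=\beta/\Psi'(0)$. Log-concavity gives $\Psi(au)\le\beta e^u$ for all real $u$. Therefore, for $u\ge0$ and $0<\rho\le p_1/(1-p_1)$,
$$\mathbb P(-D_2>au\mid D_2<0)\le e^{-u},\qquad\mathbb P(D_2\le au\mid W_1)\le(e^u-1)/\rho .$$
With $A_\rho=\log(1+\rho U)$, this yields
$$S_2\ge2p_1\,\mathbb EF(aA_\rho)-C(1-p_1)\,\mathbb EF(aX).\tag{4}$$

For (b), we may take $\rho=4$, since $p_1/(1-p_1)\ge C/2$. The survival difference $(1-\frac{e^u-1}4)^+-e^{-u}$ is positive on $(0,\log4)$ and negative afterwards. Also $\mathbb EA_4=\frac54\log5-1>1=\mathbb EX$. Lemma 7 and $2p_1\ge C(1-p_1)$ give $S_2>0$.

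For (c), suppose $p_1\ge C/(C+2)+\delta$ and take $\rho=1$, so that $A_1\le1$. By (4) and the monotonicity of $F(u)/u^{1/q}$,
$$S_2/F(a)\ge2p_1\,\mathbb EA_1^{1/q}-C(1-p_1)\,\mathbb E\max(1,X)^{1/q}.$$
Both expectations tend to $1$ as $q\to\infty$, and $2p_1-C(1-p_1)\ge(C+2)\delta$. So $S_2>0$ for all $q\ge q_0(C,\delta)$, uniformly over BNNs and inputs. ∎

### Proof of Theorem 4

Define $u_0$ by $\Phi(u_0)^{C-1}=1/C$. Then $u_0>0$, and
$$(C-1)\bar\Phi(u_0)\le-(C-1)\log\Phi(u_0)=\log C.\tag{5}$$
Take logits $f=s(u,Z_2,\dots,Z_C)$ with i.i.d. standard normal $Z_j$. The probability $p_1$ increases continuously from $0$ to $1$ in $u$, so it equals $1/C$ at a unique $u=u_s$. By symmetry, the prediction is then exactly uniform. For fixed $u$, $p_1\to\Phi(u)^{C-1}$ as $s\to\infty$. Hence $u_s\to u_0$.

Put $\tau=y/u_0$ and $s=t/\tau$. With $\zeta_c$ i.i.d. standard normal,
$$\lim_{t\to\infty}\tilde p_1=\mathbb P(u_0+\tau\zeta_1>Z_j+\tau\zeta_j\text{ for all }j\ge2).$$
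Given $\zeta_1\ge y$, each inequality fails with probability at most
$$\bar\Phi\Big(\frac{u_0+\tau y}{\sqrt{1+\tau^2}}\Big)=\bar\Phi\Big(\sqrt{u_0^2+y^2}\Big)\le\bar\Phi(u_0)e^{-y^2/2}=\frac{\bar\Phi(u_0)}{2\log C},$$
because $\bar\Phi/\varphi$ is decreasing. By (5) and a union bound, the limit is at least $\bar\Phi(y)/2$. Since $y\ge1$, we have $\bar\Phi(y)\ge\varphi(y)/(2y)$. So the limit is at least $1/(8\sqrt{2\pi}\,y\log C)>1/(21y\log C)$.

For the second claim, add $saB_c$ to logit $c$, where the $B_c$ are i.i.d. Bernoulli with mean $\theta=1/(2\log C)$. As $s\to\infty$, the same union bound gives
$$\liminf\tilde p_1\ge\theta\big[1-\theta\log C-(C-1)\bar\Phi(u_0+a)\big].$$
The right side tends to $1/(4\log C)$ as $a\to\infty$. ∎

### Proof of Lemma 6

Put $r=e^{-\ell}<1/4$ and $B=\{\nu>24n\ell\}$.

*Step 1: a convex set that mostly avoids $B$.* Select each index independently with probability $1/(2n)$, and let $K$ be the intersection of the selected sets. A point $z$ lies in $K$ with probability $(1-\frac1{2n})^{\nu(z)}$. This is at least $1/2$ if $\nu(z)\le n$, and at most $r^{12}$ on $B$. Hence
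$$\mathbb E\big[\gamma(K)-r^{-10}\gamma(K\cap B)\big]\ge r/2-r^2\ge r^2 .$$
Fix a selection for which the bracket is at least $r^2$. Then $\gamma(K)\ge r^2$ and $\gamma(K\cap B)\le r^{10}$.

*Step 2: symmetrization.* Let $b$ be the mean of $\gamma$ conditioned on $K$, and let $Q=\{z:b\pm z\in K\}$, with both signs required. Lemma 9 gives $1\ge\gamma(Q)\ge e^{|b|^2}r^4$, so $|b|^2\le4\ell$. For every Borel set $S$, the Cauchy–Schwarz inequality gives
$$\gamma(S-b)=\int_Se^{b\cdot z-|b|^2/2}\,d\gamma\le e^{|b|^2/2}\gamma(S)^{1/2}.\tag{6}$$
Let $Q'$ consist of the $z\in Q$ for which neither $b+z$ nor $b-z$ lies in $B$. Applying (6) to $K\cap B$ gives
$$\gamma(Q')\ge e^{|b|^2}r^4-2e^{|b|^2/2}r^5\ge r^4/2 .$$
The sets $Q_j=\{z:b\pm z\in K_j\}$ are symmetric and convex. Each point of $Q'$ lies outside at most $48n\ell$ of them.

*Step 3: grouping.* The weights $w_j=\gamma(Q_j^c\mid Q')$ sum to at most $48n\ell$. Let $I=\{j:w_j>1/4\}$, so that $|I|\le192n\ell$. Divide the other indices into groups, closing a group as soon as its weight exceeds $1/4$. There are at most $192n\ell+1\le200n\ell$ groups, each of weight at most $1/2$.

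By a union bound, the intersection of the $Q_j$ in one group has measure at least $\gamma(Q')/2\ge r^5$. Royen's inequality, applied across groups, gives
$$\gamma\Big(\bigcap_{j\notin I}Q_j\Big)\ge e^{-1000n\ell^2}.$$
This intersection is contained in $\big(\bigcap_{j\notin I}K_j\big)-b$. By (6),
$$\gamma\Big(\bigcap_{j\notin I}K_j\Big)\ge e^{-4\ell-2000n\ell^2}\ge e^{-2002n\ell^2}.\qquad∎$$

### Proof of Theorem 5

Let $L=\log(1/\max_cp_c)$. We may assume $L\ge1$, and it suffices to bound $\tilde p_1$. Let $\xi$ be the noise, $v=f+G$, and $N=\#\{j:v_j>v_1\}$.

If class 1 maximizes $v+\xi$, then $\xi_1>\xi_j$ for all $N$ classes ahead of it in $v$. By exchangeability,
$$\tilde p_1\le\mathbb E\frac1{1+N}=\sum_{n\ge0}\frac{\mathbb P(N\le n)}{(n+1)(n+2)}.\tag{7}$$
We claim the rank bound
$$\mathbb P(N\le n)\le8\exp\Big(-\sqrt{L/(2100\,n)}\Big)\qquad(n\ge1).\tag{8}$$

*Step 1: convexity.* Write $G_j=\omega(Z_j)$ with $Z_j$ standard normal and $\omega=-\log(-\log\Phi)$. The function $\Phi(z)/\varphi(z)=\int_0^\infty e^{zu-u^2/2}\,du$ is log-convex. So $\varphi/\Phi$ is log-concave, and so is its right tail integral $-\log\Phi$. Hence $\omega$ is convex.

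For fixed $g_0$, the events
$$K_j=\{f_j+\omega(Z_j)\le f_1+g_0\},\qquad j\ge2,$$
are therefore closed convex sets in the Gaussian space that generates $f,Z_2,\dots,Z_C$.

*Step 2: proof of (8).* Let $\ell=\sqrt{L/(2100n)}$. If $\ell<2$, the bound is trivial. Otherwise suppose, for a contradiction, that $\mathbb P(N\le n)\ge2e^{-\ell}$.

Choose $g_0$ with $\mathbb P(G_1\ge g_0)=e^{-\ell}$. Since $N$ is nonincreasing in $G_1$, we have $\mathbb P(N\le n\mid G_1=g_0)\ge e^{-\ell}$. So Lemma 6 applies to the sets $K_j$ and gives a set $I$. On the event $\{G_1\ge g_0\}\cap\bigcap_{j\notin I}K_j$, the maximizer of $v$ almost surely lies in $I\cup\{1\}$. Each class is the maximizer with probability at most $e^{-L}$, and $G_1$ is independent of the events $K_j$. Thus
$$(192n\ell+1)\,e^{-L}\ge e^{-\ell-2002n\ell^2}.$$
It follows that $L\le193n\ell+2002n\ell^2<2100n\ell^2=L$, a contradiction.

*Step 3: summation.* In (7), the term $n=0$ is at most $e^{-L}\le1/L$. The terms with $n>L$ sum to at most $1/L$. For $1\le n\le L$, use (8) and $e^{-\sqrt u}\le24/u^2$. Each of these at most $L$ terms is $O(1/L^2)$, with an absolute constant. Hence $\tilde p_1\le K/L$. ∎
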